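# The cost of arbitrary subgradients in nonsmooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical black box of nonsmooth optimization returns the value of the objective and one arbitrary Clarke subgradient. We determine, up to one logarithmic factor, how many calls a randomized algorithm needs to find a Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^n$. For radius $\varepsilon$, tolerance $\delta$ and initial gap $\Delta$, the answer is $n\Delta L^2/(\varepsilon\delta^3)$, provided that $n$ is large and $\delta\Delta\le\varepsilon L^2$. This rate is already attained by a derivative-free method. The proof has two parts: a lower bound for all randomized algorithms that observe exact function values, and a reduction showing that arbitrary subgradients add nothing to these values. Mifflin's weak upper semismoothness removes the factor $n$, but only for algorithms with a continuous source of randomness.

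**AMS classification:** 65K05, 90C26, 90C56, 90C60

## 1. Introduction

We consider the problem
$$\min f(p)\quad\text{s.t.}\quad p\in\mathbb R^n, \tag{1}$$
where $f$ is Lipschitz and bounded from below. A solver for (1) traditionally communicates with a routine that returns $f(p)$ and one element of the Clarke subdifferential $\partial f(p)$. The solver has no control over which element it receives. We ask how much this subgradient is worth.

### 1.1. Literature review

Maleknia and Soleimani-damaneh [16] designed a descent method that approximates the Goldstein subdifferential [10] using arbitrary subgradients. They proved that it terminates when $f$ is weakly upper semismooth in the sense of Mifflin [17]. Their work leaves open what such a method must cost, and what can be achieved without that assumption.

The known dimension-free guarantees use stronger oracles. Zhang et al. [23] found Goldstein stationary points with $O(\Delta L^2/(\varepsilon\delta^3))$ calls, using subgradients that reproduce directional derivatives. Later methods [6, 8, 20] use true gradients at random points. Kornowski [12] proved that this rate is optimal for zero-respecting algorithms when $\delta\Delta\lesssim\varepsilon L^2$. Deterministic algorithms cannot be dimension-free [11, 19], and in fact need exponentially many calls [9, 13].

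One can also ignore the subgradient. Improving on [15], Kornowski and Shamir [14] showed that $O(n\Delta L^2/(\varepsilon\delta^3))$ function values suffice. Joint lower bounds in dimension and accuracy were recently studied by Zhang et al. [22], on Euclidean balls, and by Xia and Yuan [21]. The Goldstein bound in [21] is derived from instances with a $(\delta/\varepsilon)$-Lipschitz gradient. Without noise, finite differences solve such instances with $O(n\Delta/(\varepsilon\delta))$ values, so they cannot supply the remaining factor $L^2/\delta^2$. To our knowledge, the full product has not been proved necessary for exact values.

### 1.2. The main result

Write $Q=\Delta L^2/(\varepsilon\delta^3)$. Suppose that $\delta/L$ and $\delta\varepsilon/\Delta$ are small, that $n\ge(L/\delta)^8$, and that $\delta\Delta\le\varepsilon L^2$. The last condition is that of [12], and it includes the usual regime $\delta\approx\varepsilon$. Our results and the known upper bounds give the following picture.

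| Objective | Oracle | Randomness | Number of calls |
|---|---|---|---|
| Lipschitz, or Lipschitz and semialgebraic | exact values | any | $\Omega(nQ/\log(L/\delta))$ and $O(nQ)$ |
| Lipschitz | value and arbitrary subgradient | any | $\Omega(nQ/\log(L/\delta))$ and $O(nQ)$ |
| Lipschitz and semismooth | value and whole subdifferential | finitely many coin tosses | $\Omega(nQ/\log(L/\delta))$ |
| Lipschitz and weakly upper semismooth | value and arbitrary subgradient | continuous | $O(Q)$ |

The three lower bounds are the contribution of this paper. They impose no span or zero-respecting condition on the algorithm.

The main difficulty lies in the first row. As in [4, 12], we use a chain of hidden blocks. Each block is a minimum of random linear forms, as in [18]. A gradient reveals a hidden vector at once, whereas function values reveal it gradually. To charge about $n$ values per vector, the chain must not advance until the iterate is strongly correlated with a whole block. This calls for a penalty on the norm of the iterate. But a convex combination of nearby gradients can cancel the gradient of such a penalty and create spurious stationary points. Our construction is designed to exclude this cancellation.

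### 1.3. Outline

Section 2 fixes the model. Section 3 constructs the hard objective. Section 4 treats function values, Section 5 treats arbitrary subgradients, and Section 6 lists what remains open.

## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathcal B(p,\varepsilon)$ is the open ball. The Goldstein subdifferential is
$$\partial_\varepsilon f(p)=\operatorname{cl}\operatorname{conv}\bigcup_{p'\in\mathcal B(p,\varepsilon)}\partial f(p').$$
As in [16], $\varepsilon$ is the radius and $\delta$ is the tolerance. Much of the complexity literature exchanges these letters.

**Definition 2.1.** A point $p$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\varepsilon f(p))\le\delta$. The class $\mathcal F_n(L,\Delta)$ consists of the $L$-Lipschitz functions on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$.

The Clarke subdifferential can be computed from gradients outside any null set [5, Theorem 2.5.1]. Hence, for a unit vector $e$,
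$$\nabla f^Te\ge\alpha\ \text{ a.e. on }\mathcal B(p,\varepsilon)\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_\varepsilon f(p))\ge\alpha. \tag{2}$$
We also use that the gradient of a finite maximum or minimum of Lipschitz functions agrees a.e. with the gradient of an active term.

An *algorithm* chooses its queries and its output as measurable functions of a random seed and the previous answers. A *value oracle* returns $f(p)$. A *Clarke oracle* returns $f(p)$ and $\xi(p)$, where $\xi$ is a fixed Borel selection of $\partial f$ unknown to the algorithm. A seed is *discrete* if it takes countably many values. This covers algorithms that almost surely toss finitely many coins.

We quote two upper bounds. Both assume $\delta\le L$ and $\delta\varepsilon\le\Delta$. Both return a $(\delta,\varepsilon)$-stationary point of any $f\in\mathcal F_n(L,\Delta)$ with probability at least $2/3$.

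- **(U1)** [14] Some algorithm uses $O(n\Delta L^2/(\varepsilon\delta^3))$ function values.
- **(U2)** [6] Some algorithm uses $O(\Delta L^2/(\varepsilon\delta^3))$ gradients, each evaluated at a point with an absolutely continuous law.

## 3. Construction of a hard objective

Fix integers $m\ge16$, $1\le B\le m$ and $d\ge mB$. The variable is $p=(z,x)\in\mathbb R^d\times\mathbb R^d$.

The data are orthonormal vectors $v_1,\dots,v_B\in\mathbb R^d$, called *markers*, and vectors $u_{k,i}\in\mathbb R^d$ for $k\le B$ and $i\le m$. The vectors $u_{k,1},\dots,u_{k,m}$ form *block* $k$. Let $U$ be the matrix with rows $u_{k,i}^T$. In this section we assume that
$$\text{all } mB \text{ singular values of } U \text{ lie in } [2/3,\,2]. \tag{3}$$

Put $D=30\sqrt m$ and $\eta=B^{-1/2}$. Let $\pi$ be the projection onto the closed ball of radius $2R$ about the origin, where $R$ is chosen below. Define
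$$a_k=v_k^T\pi(z),\qquad y_{k,i}=\sqrt m\,u_{k,i}^Tx,\qquad q_k=\min_i y_{k,i},$$
$$Y_k=\max\{\eta,\max_i|y_{k,i}|\},\qquad N_k=\Big(\sum_{j>k}Y_j^2\Big)^{1/2},\qquad Z_k=\min\{N_k,D\}.$$
With $h(a)=\min\{\max\{a+3,0\},6\}$, set
$$C_k=\tfrac14\|x\|-2Z_k,\qquad \Lambda_k=\min\big\{\max\{q_k,-D\},\ C_k+h(a_k)\big\}. \tag{4}$$

The function $\Lambda_k$ acts as a lock. While the later blocks and markers are unknown, it reveals marker $k$ only at points with $q_k>\|x\|/4$. Raising that marker first replaces $\Lambda_k$ by $C_k$, and then replaces $C_k$ by $\Lambda_{k+1}$.

To implement these replacements, let $s(t)=3t^2-2t^3$ on $[0,1]$, with $s=0$ to the left and $s=1$ to the right. Then $0\le s'\le3/2$ and $(s')^2\le36s$. Put $\Psi_0=\Lambda_1$ and $\sigma_0=1$. For $1\le k<B$, put
$$\Psi_{2k-1}=C_k,\quad \sigma_{2k-1}=s(a_k-3),\qquad \Psi_{2k}=\Lambda_{k+1},\quad \sigma_{2k}=s(a_k-6).$$
Define
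$$G_0=\Psi_0,\qquad G_i=(1-\sigma_i)G_{i-1}+\sigma_i\Psi_i,\qquad G=G_{2B-2}.$$
Thus $G=\sum_i\omega_i\Psi_i$ is a convex combination with weights $\omega_i=\sigma_i\prod_{l>i}(1-\sigma_l)$, which depend on $z$ only. Moreover,
$$\frac{\partial G}{\partial\sigma_i}=(\Psi_i-G_{i-1})\prod_{l>i}(1-\sigma_l). \tag{5}$$

Finally, let $\varphi$ be the piecewise linear function with $\varphi(0)=0$, slope $10$ on $(-\infty,-1)\cup(1,9)$, and slope $0$ elsewhere. Set
$$g_0=\tfrac12\|x\|-\min\{G,\ D-\tfrac14\|x\|\}-\sum_{k=1}^B\varphi(a_k). \tag{6}$$

**Lemma 3.1.** *The following statements hold.*

*(i) $C_1\le\dots\le C_B$, both $C_k$ and $\Lambda_k$ are at least $-2D$, and $\Lambda_k\le C_k+6\le\|x\|/4+6$.*

*(ii) $\Lambda_{k+1}-C_k\ge\min\{Z_k-\|x\|/4,\,0\}$ for $k<B$.*

*(iii) The minimum in (6) equals $G$ if $\|x\|\le40\sqrt m+1$, and equals $D-\|x\|/4$ if $\|x\|\ge12D$.*

*(iv) $g_0$ is $K\sqrt m$-Lipschitz, where $K\ge1$ is an absolute constant independent of $R$.*

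*Proof.* Part (i) holds because $Z_k$ is nonincreasing in $k$, $0\le Z_k\le D$, and $0\le h\le6$.

For (ii), note that $\max\{q_{k+1},-D\}\ge-Z_k$ and $C_{k+1}+h(a_{k+1})\ge C_k$.

Part (iii) follows from $-2D\le G\le\|x\|/4+6$.

For (iv), condition (3) makes $y_{k,i}$, $q_k$ and $N_k$ all $2\sqrt m$-Lipschitz. Hence each $\Psi_i$ is $5\sqrt m$-Lipschitz, and $\|\sum_i\omega_i\nabla\Psi_i\|\le5\sqrt m$. On $\{\|x\|\le12D\}$, the $\Psi_i$ lie in an interval of length $6D$. At most one of $\sigma_{2k-1}$ and $\sigma_{2k}$ has a nonzero derivative at any given $a_k$. By (5) and $(s')^2\le36s$, the part of the gradient with respect to $(a_k)_k$ that comes from the $\sigma_i$ has squared norm at most
$$36(6D)^2\sum_i\sigma_i\prod_{l>i}(1-\sigma_l)^2\le36(6D)^2\sum_i\omega_i=36(6D)^2.$$
The map $z\mapsto(a_k)_k$ is $1$-Lipschitz, so $G$ is $O(\sqrt m)$-Lipschitz on this region. Outside it, part (iii) applies. The last term of (6) is $10\sqrt B$-Lipschitz, and $B\le m$. ∎

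Choose $R=2700K\sqrt m$. The hard objective is
$$g=g_0+3K\sqrt m\,\max\{\|z\|-R,0\}. \tag{7}$$
It is semialgebraic and $4K\sqrt m$-Lipschitz, and $g(0)=0$. Since $\varphi\le80$, we have $g\ge-86B$. The next lemma shows that $g$ has no stationary point until the last marker has been found.

**Lemma 3.2.** *If $|a_B(z)|<1$, then $\operatorname{dist}(0,\partial_1g(z,x))>1/12$.*

*Proof.* Write $\mathcal B=\mathcal B((z,x),1)$, and let $(z',x')$ range over almost all points of $\mathcal B$. The cases below are defined at the center $(z,x)$, and each assumes that no earlier case applies. In each case we find a direction to which (2) applies.

We use two inequalities. First, $x^Tx'/\|x'\|\ge\|x\|-2$. Second, $N_k$ is convex and $2\sqrt m$-Lipschitz, with $\min N_k=N_k(0)\le1$. Therefore
$$\nabla N_k(x')^Tx\ge N_k(x')-N_k(0)-2\sqrt m\ge-2\sqrt m. \tag{8}$$

*Case 1: $\|z\|\ge R+1$.* Along $z/\|z\|$, the derivative of $\|z'\|$ is at least $1/2$. So the derivative of $g$ is at least $\frac32K\sqrt m-K\sqrt m\ge1$.

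From now on $\pi(z')=z'$ on $\mathcal B$. Wherever $a_k(z')<9$, the derivative of the last term of (7) along $v_k$ is at most
$$27K\sqrt m/R=1/100. \tag{9}$$

*Case 2: $\|x\|\ge40\sqrt m$.* We differentiate along $x$. By (8), the derivative of $C_k$ is at most $\|x\|/4+4\sqrt m$. If a linear term $y_{k,i}$ is active in $\Lambda_k$ at $(z',x')$, then its derivative is
$$y_{k,i}(x)\le y_{k,i}(x')+2\sqrt m\le\|x'\|/4+6+2\sqrt m\le\|x\|/4+4\sqrt m.$$
The same bound holds for the constant $-D$ and for $D-\|x'\|/4$. Hence it holds for the minimum in (6), and
$$\nabla_xg^Tx\ge\tfrac12(\|x\|-2)-\tfrac14\|x\|-4\sqrt m\ge\tfrac18\|x\|.$$

From now on the minimum in (6) equals $G$ on $\mathcal B$.

*Case 3: some $k$ has $a_k\le-2$ or $2\le a_k\le5$.* Here $k<B$. On $\mathcal B$ we have $\varphi'(a_k)=10$ and $\sigma_{2k}=0$. The function $G$ depends on $a_k$ through $h(a_k)$, in a nondecreasing way, and through $\sigma_{2k-1}$. By Lemma 3.1(i), $G_{2k-2}\le C_k+6$. So (5) gives $\partial G/\partial a_k\ge-9$. By (9), the derivative of $g$ along $v_k$ is at most $-10+9+1/100$.

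From now on each $a_k$ lies in $(-2,2)\cup(5,\infty)$. Let $j$ be the largest index with $a_j>5$, or $j=0$ if there is none. Then $j<B$, and on $\mathcal B$
$$G=(1-\sigma_{2j})C_j+\sigma_{2j}\Lambda_{j+1}\quad\text{if }j\ge1,\qquad G=\Lambda_1\quad\text{if }j=0.$$

*Case 4: $j\ge1$ and $a_j\le8$.* Let $H$ be the span of the blocks with index greater than $j$. Write $x=x_H+x_\perp$ for the orthogonal decomposition.

Suppose first that $\|x_H\|\ge\|x\|/2-8$. Since $Y_l^2\ge\sum_i(u_{l,i}^Tx')^2$, condition (3) yields
$$N_j(x')\ge\tfrac12\|x'_H\|\ge\tfrac14\|x'\|-5.$$
Also $D\ge\|x'\|/4$. Lemma 3.1(ii) therefore gives $\Lambda_{j+1}-C_j\ge-5$ on $\mathcal B$. As $\varphi'(a_j)=10$ on $\mathcal B$, the derivative of $g$ along $v_j$ is at most $-10+15/2+1/100$.

Suppose instead that $\|x_H\|<\|x\|/2-8$. Then $\|x_\perp\|>\|x\|/2+8$. Along $x_\perp/\|x_\perp\|$, the derivative $\theta$ of $\|x'\|$ is thus at least $1/2$. All $y_{l,i}$ with $l>j$ are constant in this direction. Hence the derivative of $G$ is at most $\theta/4$, and that of $g$ is at least $\theta/4\ge1/8$.

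From now on $G=\Lambda_k$ on $\mathcal B$, where $k=j+1$ and $|a_k(z)|<2$.

*Case 5: $q_k(x)\le-28\sqrt m$.* Then $\|x\|\ge14$, and $\Lambda_k\le-26\sqrt m$ on $\mathcal B$. We differentiate the active term of $\Lambda_k$ along $x$.

- The constant $-D$ has derivative zero.
- An active $y_{k,i}$ has derivative $y_{k,i}(x)<0$.
- If $C_k+h(a_k)$ is active, then $N_k(x')\ge13\sqrt m$. By (8), $\nabla N_k(x')^Tx\ge0$, so the derivative is at most $\|x\|/4$.

Consequently $\nabla_xg^Tx\ge\|x\|/4-1\ge\|x\|/8$.

*Case 6: $q_k(x)>-28\sqrt m$.* On $\mathcal B$ we have $q_k>-D$ and $h'(a_k)=1$. By (3), there is $w$ with $\|w\|\le3/2$ such that $y_{k,i}(w)=1$ for all $i$, and $y_{l,i}(w)=0$ for $l\ne k$.

Along $(2v_k,w)$, the derivative of $q_k$ is $1$, and that of $C_k+h(a_k)$ is at least $2-3/8$. So the derivative of $G$ is at least $1$. Since $\varphi$ is nondecreasing, the derivative of $g$ is at most $3/4-1+2/100=-0.23$. The direction has norm at most $5/2$, and $0.23/2.5>1/12$. ∎

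## 4. Computation of a $(\delta,\varepsilon)$-stationary point from function values

We first bound the cost of opening one lock. Estimates of this kind belong to the theory of convex minimization from exact values, and we do not regard the next lemma as the new ingredient. We include a short proof.

**Lemma 4.1.** *Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^d$. A deterministic procedure chooses $x_1,\dots,x_T$ adaptively, and learns $\min_i\gamma_i^Tx_t$ after choosing $x_t$. Then*
$$\mathbb P\Big(\exists t:\ \min_i\gamma_i^Tx_t>\tfrac14\sqrt{d/m}\,\|x_t\|\Big)\le\frac{64\,T\log(2m)}{dm}.$$

*Proof.* We also reveal the least minimizing index at each step. Let $\mathcal H$ be the resulting transcript.

For a fixed sequence $I=(i_1,\dots,i_T)$, consider the auxiliary run in which the $t$-th answer is $(i_t,\gamma_{i_t}^Tx_t)$. Let $b_i$ be the projection of $\gamma_i$ onto $\operatorname{span}\{x_t:i_t=i\}$. Given the answers of this run, the $\gamma_i$ are independent. Each equals $b_i$ plus a standard Gaussian vector in the orthogonal complement of that span. Every step exposes at most one fresh standard normal coordinate, so
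$$\mathbb E\exp\Big(\tfrac14\sum_i\|b_i\|^2\Big)\le2^{T/2}. \tag{10}$$

The true run produces the indices $I$ exactly when each $i_t$ is the least minimizer in the auxiliary run. Given the auxiliary answers, this event has the form $\{\gamma_i\in P_i\text{ for all }i\}$, where each $P_i$ is an intersection of half-spaces. Let $r_i$ be the conditional probability of $\{\gamma_i\in P_i\}$. It follows that, given $\mathcal H$, the $\gamma_i$ remain independent, and each has the above Gaussian law conditioned on $P_i$.

Let $\zeta$ be the mean of a standard Gaussian vector conditioned on an event of probability $r$. Jensen's inequality applied to $\exp(\zeta^T\cdot)$ gives $\|\zeta\|^2\le\|\zeta\|^2/2+\log(1/r)$. Hence $\mu_i=\mathbb E[\gamma_i\mid\mathcal H]$ satisfies
$$\|\mu_i\|^2\le\|b_i\|^2+2\log(1/r_i),$$
where $b_i$ and $r_i$ now refer to the true index sequence. Summing over the $m^T$ sequences and using (10), we obtain
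$$\mathbb E\Big[\exp\Big(\tfrac14\sum_i\|b_i\|^2\Big)\prod_ir_i^{-1}\Big]\le m^T2^{T/2}.$$
Another use of Jensen's inequality gives $\sum_i\mathbb E\|\mu_i\|^2\le4T\log(2m)$. By conditional independence, $\mathbb E[\mu_i^T\mu_l]=\mathbb E[\gamma_i^T\gamma_l]=0$ for $i\ne l$. Thus $\mu=\sum_i\mu_i$ satisfies $\mathbb E\|\mu\|^2\le4T\log(2m)$.

Let $A$ be the event in the statement. On $A$, let $\hat x$ be the first successful query, normalized to unit length. Both $A$ and $\hat x$ are determined by $\mathcal H$. Therefore
$$\tfrac14\sqrt{dm}\;\mathbb P(A)\le\mathbb E\Big[1_A\sum_i\gamma_i^T\hat x\Big]=\mathbb E[1_A\,\mu^T\hat x]\le\big(\mathbb P(A)\,\mathbb E\|\mu\|^2\big)^{1/2},$$
which proves the claim. ∎

For $1\le k\le B$, let $g^{[k]}$ be the function obtained from $g$ by setting $a_j=0$ for $j\ge k$ and $y_{j,i}=0$ for $j>k$. It depends on block $k$ only through $\min_iy_{k,i}$ and $\max_iy_{k,i}$. We compare the true oracle with the following simulation.

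> **Algorithm 1: A simulated value oracle**
>
> **Initialization:** Set the phase to $k:=1$. On each query $(z,x)$, do the following.
>
> 1. *Examine* the query by computing $\min_iy_{k,i}(x)$ and $\max_iy_{k,i}(x)$.
> 2. If $q_k(x)\le\|x\|/4$, return $g^{[k]}(z,x)$ and wait for the next query.
> 3. Otherwise phase $k$ *ends*. If $k=B$, stop. If $k<B$, set $k:=k+1$ and go to Step 1 with the same query.

**Lemma 4.2.** *Suppose that Algorithm 1 answers $(z,x)$ in phase $k$, and that $|a_j|<1$ for all $j\ge k$. Suppose also that either $\|x\|\ge12D$, or $|y_{j,i}|\le\eta$ for all $j>k$ and all $i$. Then the answer is $g(z,x)$.*

*Proof.* We have $\varphi(a_j)=0$ for $j\ge k$, and $\sigma_i=0$ for $i\ge2k-1$. If $\|x\|\ge12D$, Lemma 3.1(iii) finishes the proof.

Otherwise, setting the later blocks to zero changes no $Y_j$, and $N_k\le1$. Hence
$$C_k+h(a_k)\ge\|x\|/4-2+2\ge q_k.$$
So $\Lambda_k=\max\{q_k,-D\}$ in both $g$ and $g^{[k]}$. The terms $\Psi_0,\dots,\Psi_{2k-3}$ also agree, and the later terms have weight zero. ∎

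From here on we write
$$Q=\frac{L^2}{\delta^2}\min\Big\{\frac{\Delta}{\delta\varepsilon},\ \frac{L^2}{\delta^2}\Big\}.$$
This equals $\Delta L^2/(\varepsilon\delta^3)$ when $\delta\Delta\le\varepsilon L^2$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$\delta\le cL,\qquad\delta\varepsilon\le c\Delta,\qquad n\ge(L/\delta)^8,\qquad T\le\frac{c\,nQ}{\log(L/\delta)}. \tag{11}$$
*For every randomized algorithm making at most $T$ calls to a value oracle, there is a semialgebraic $f\in\mathcal F_n(L,\Delta)$ on which the output is $(\delta,\varepsilon)$-stationary with probability at most $1/5$.*

*Proof.* Let $K'$ be a large absolute constant, and let $c_1>0$ be an absolute constant that is small relative to $K$ and $K'$. Put
$$m=\lfloor c_1L^2/\delta^2\rfloor,\qquad B=\min\{m,\lfloor\Delta/(1032\,\delta\varepsilon)\rfloor\},\qquad d=\lfloor n/2\rfloor.$$
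For small $c$, we have $m\ge16$, $B\ge1$ and $d\ge K'm^4$. Under (3), the function $f(p)=12\delta\varepsilon\,g(p/\varepsilon)$ belongs to $\mathcal F_n(L,\Delta)$; if $n$ is odd, we add a variable on which it does not depend. It suffices to bound the probability of finding a $(1/12,1)$-stationary point of $g$.

Choose the markers as a uniformly random orthonormal frame. Independently, choose the $u_{k,i}$ as independent $N(0,I/d)$ vectors. Run the algorithm against Algorithm 1, treating its output as one more query. Let
$$T_0=\Big\lfloor\frac{dm}{2560\log(2m)}\Big\rfloor.$$
For small $c$, we have $T_0\ge4$ and $T+1\le BT_0/4$. We estimate three probabilities.

*The singular values.* By [7, Theorem II.13], the singular values of $U$ lie within $\sqrt{mB/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$. So (3) fails with probability at most $1/20$ when $K'$ is large.

*The end of the chain.* Call a phase *short* if it ends within $T_0$ examinations. Block $k$ is independent of everything that happens before phase $k$. An examination amounts to two queries of Lemma 4.1, at $x$ and $-x$, with $\gamma_i=\sqrt d\,u_{k,i}$. Thus each phase is short with probability at most $1/20$.

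There are at most $T+1+B\le BT_0/2$ examinations in total. If all $B$ phases end, at least $B/2$ of them must be short. By Markov's inequality, this has probability at most $1/10$.

*The hidden directions.* The queries examined in phases $1,\dots,j$ do not depend on $v_j,\dots,v_B$. Given the earlier markers, $v_j$ is uniform on the unit sphere of a subspace of dimension greater than $d-B$. Since $\|\pi(z)\|\le2R$, each such query has $|a_j|\ge1$ with probability at most $2\exp(-(d-B)/(8R^2))$.

Similarly, the queries examined before phase $j$ are independent of block $j$. For such a query, the event that $\|x\|<12D$ and $|y_{j,i}|>\eta$ has probability at most $2\exp(-d/(288\,mBD^2))$.

By a union bound, some answered query violates the hypotheses of Lemma 4.2 with probability at most
$$4dm^4\exp\big(-c_2d/m^3\big),$$
where $c_2>0$ is absolute. Since $d\ge K'm^4$, this is at most $1/20$ for large $K'$.

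With probability at least $4/5$, none of these three events occurs. In that case the simulation coincides with the true run on $g$, and the output has $|a_B|<1$. By Lemma 3.2, the output is not $(1/12,1)$-stationary. Averaging gives one fixed instance satisfying (3) on which the algorithm fails with probability at least $4/5$. ∎

## 5. Computation of a $(\delta,\varepsilon)$-stationary point from arbitrary subgradients

We now show that a Clarke oracle may return the same subgradient at essentially every query. Prescribing gradients near finitely many points is a standard device in deterministic lower bounds [11, 19, 23]. The existence of Lipschitz functions with very large Clarke subdifferentials is also well known [3]. The next lemma combines these two ideas.

Let $e$ be the last coordinate vector of $\mathbb R^{n+1}$. Given an algorithm $\mathcal A$ on $\mathbb R^{n+1}$, define a value algorithm $\mathcal A^\circ$ on $\mathbb R^n$ as follows. On input $g$, it runs $\mathcal A$ and answers each query $(x,t)$ with $(g(x),Le)$. It returns the first $n$ coordinates of the output of $\mathcal A$.

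**Lemma 5.1.** *Let $\delta\le L/4$, let $0<\tau\le\delta/2$, and let $\mathcal A$ make at most $T$ queries. For every $g\in\mathcal F_n(L,\Delta)$, there are $f\in\mathcal F_{n+1}(L+\tau,\Delta+\tau)$ and a Clarke oracle for $f$ such that*
$$\begin{aligned}&\mathbb P\big(\mathcal A\text{ returns a }(\delta,\varepsilon)\text{-stationary point of }f\big)\\&\qquad\le\mathbb P\big(\mathcal A^\circ\text{ returns a }(2\delta,\varepsilon)\text{-stationary point of }g\big)+\tau.\end{aligned} \tag{12}$$
*If the seed is discrete and $g$ is semialgebraic, then $f$ can be chosen semialgebraic, and (12) holds even when $\mathcal A$ receives the whole subdifferential.*

*Proof.* Regard $g$ as a function on $\mathbb R^{n+1}$ that is independent of the last coordinate. By a *modification* on a ball $\mathcal B(p_j,r_j)$ with $r_j\le1/2$, we mean replacing $g$ there by
$$\min\{g+b_j,\ \max\{g-b_j,\ \ell_j\}\},$$
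where
$$b_j(p)=\tau(r_j-\|p-p_j\|),\qquad\ell_j(p)=g(p_j)+Le^T(p-p_j).$$
The modified function equals $g$ on the boundary of the ball, and equals $\ell_j$ near $p_j$.

Let $f$ result from modifications on at most countably many balls with disjoint closures. Finitely many modifications give an $(L+\tau)$-Lipschitz function, so their pointwise limit $f$ is also $(L+\tau)$-Lipschitz. As $|f-g|\le\tau/2$, we have $f\in\mathcal F_{n+1}(L+\tau,\Delta+\tau)$. Almost everywhere, either $\nabla f=Le$ or $\|\nabla f-\nabla g\|\le\tau$.

Suppose that $x$ is not $(2\delta,\varepsilon)$-stationary for $g$. By separation, there is a unit vector $v\in\mathbb R^n$ with $\xi^Tv>2\delta$ for all $\xi\in\partial_\varepsilon g(x)$. Along $(v,2\delta/L)$, the derivative of $f$ is at least $2\delta-\tau\|(v,2\delta/L)\|$ a.e. on $\mathcal B((x,t),\varepsilon)$, for every $t$. This direction has norm at most $\sqrt5/2$. So (2) gives
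$$\operatorname{dist}(0,\partial_\varepsilon f(x,t))\ge4\delta/\sqrt5-\tau>\delta.$$
It remains to choose the balls so that, with probability at least $1-\tau$, the run on $f$ coincides with the run simulated by $\mathcal A^\circ$.

Let $\nu$ be the sum of the laws of the simulated queries. It is a finite measure. Enumerate the open balls $O_j$ with rational centers and radii. If $O_j$ is covered by the closed balls already selected, skip it. Otherwise, choose an uncovered point $p_j\in O_j$ with $\nu(\{p_j\})=0$. Then choose $r_j$ so small that the new closed ball is disjoint from the previous ones and has $\nu$-measure at most $\tau2^{-j}$.

Let $S$ be the complement of the union of the selected open balls. With probability at least $1-\tau$, all simulated queries lie in $S$, where $f=g$.

We claim that $Le\in\partial f(p)$ for every $p\in S$. An open ball covered by finitely many disjoint closed balls lies in the interior of one of them. Hence no $O_j$ containing $p$ was skipped, and $p$ is a limit of centers $p_j$. Since $\nabla f(p_j)=Le$, the claim follows. Let the oracle return $Le$ on $S$ and the least-norm subgradient elsewhere. This proves (12).

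If the seed is discrete, $\nu$ is carried by a countable set. Choose a finite subset that contains all simulated queries with probability at least $1-\tau$. Make modifications on disjoint balls centered at its points. At these points, $f=g$ and $\partial f=\{Le\}$. Finitely many modifications preserve semialgebraicity, which proves the last assertion. ∎

We can now state the main result.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds under (11). In each setting below, every randomized algorithm making at most $T$ calls has an instance $f\in\mathcal F_n(L,\Delta)$ on which it returns a $(\delta,\varepsilon)$-stationary point with probability at most $1/4$.*

*(i) The oracle returns exact values, and $f$ is semialgebraic.*

*(ii) The oracle is a Clarke oracle, chosen together with $f$.*

*(iii) The seed is discrete, the oracle returns $f(p)$ and all of $\partial f(p)$, and $f$ is semialgebraic.*

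*If also $\delta\Delta\le\varepsilon L^2$, the complexity in settings (i) and (ii) therefore lies between*
$$\frac{c}{\log(L/\delta)}\cdot\frac{n\Delta L^2}{\varepsilon\delta^3}\qquad\text{and}\qquad O\Big(\frac{n\Delta L^2}{\varepsilon\delta^3}\Big).$$

*Proof.* Part (i) is Theorem 4.3.

For (ii) and (iii), form $\mathcal A^\circ$ with $L/2$ in place of $L$. Apply Theorem 4.3 to it with parameters $(n-1,L/2,\Delta/2,2\delta,\varepsilon)$. Its hypotheses hold after decreasing $c$. Now apply Lemma 5.1 to the resulting function, with $\tau\le\min\{1/20,\delta/2,L/2,\Delta/2\}$.

The upper bound is (U1). ∎

Semialgebraic Lipschitz functions are semismooth [1]. Thus the objectives in (iii) satisfy the following hypothesis, which is the semismoothness assumption of [16].

**Assumption 1** (weak upper semismoothness [17]). Whenever $t_i\downarrow0$ and $\xi_i\in\partial f(p+t_iv)$,
$$\limsup_i\,\xi_i^Tv\ \ge\ \liminf_i\frac{f(p+t_iv)-f(p)}{t_i}.$$

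With continuous randomness, this assumption makes arbitrary subgradients as useful as gradients. For semismooth functions the underlying fact is known; see [2]. We record the argument for the one-sided condition.

**Proposition 5.3.** *If $f\in\mathcal F_n(L,\Delta)$ satisfies Assumption 1, then $\partial f=\{\nabla f\}$ almost everywhere. Consequently, (U2) holds with every Clarke oracle for $f$.*

*Proof.* Fix $v$, and put $\lambda(p)=\min\{\xi^Tv:\xi\in\partial f(p)\}$. This function is bounded and lower semicontinuous. At each point where $f$ is differentiable, Assumption 1 gives
$$\liminf_{t\downarrow0}\lambda(p+tv)\ge\nabla f(p)^Tv.$$
By Fubini's theorem and Lebesgue differentiation on lines parallel to $v$, almost every $p$ satisfies
$$\lambda(p)=\lim_{r\downarrow0}\frac1r\int_0^r\lambda(p+tv)\,dt\ge\nabla f(p)^Tv.$$
Taking $v$ to be each coordinate vector and its negative proves the first claim. The queries in (U2) avoid the exceptional null set almost surely. ∎

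## 6. Conclusion

For general Lipschitz objectives, in the range of Theorem 5.2, an arbitrary Clarke subgradient saves at most a logarithmic factor over function values alone. In the same range, the derivative-free rate of [14] is optimal up to that factor even for exact evaluations. Weak upper semismoothness and continuous randomness together remove the dependence on the dimension. Neither does so alone.

We have not closed the logarithmic gap or optimized the condition $n\ge(L/\delta)^8$. When $\delta\Delta>\varepsilon L^2$, our lower bound stays at $\Omega(n(L/\delta)^4/\log(L/\delta))$, and we do not determine the exact rate.
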